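\documentclass{llncs}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\LG}[1]{\mathcal{L}_{#1}}
\newcommand{\para}[2]{#1 \mathop{\parallel} #2}
\newcommand{\seri}[2]{#1 \mathop{;} #2}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}

\begin{document}

\title{Scheduling Series-Parallel Graphs of Malleable Tasks\\
  with Speedup $p^\alpha$: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Scheduling Series-Parallel Graphs of Malleable Tasks}
\institute{}
\maketitle

\begin{abstract}
  Many parallel computations, sparse matrix factorizations among them,
  form a tree or a series-parallel graph of tasks. We consider
  malleable tasks that run at speed $p^\alpha$ on a fractional share
  of $p$ processors, with a common exponent $0<\alpha<1$, on a
  platform whose size is a step function of time. Prasanna and Musicus
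  showed by optimal control theory that such a graph has the same
  optimal makespan as a single task of explicit length. Its optimal
  schedule is unique (up to sets of times of measure zero) and is
  computable in polynomial time if powers can be evaluated.
  Guermouche, Marchal, Simon and Vivien later proved this theorem
  through a sequence of exchange arguments. We give a simpler,
  self-contained proof. A single induction yields the lower bound, the
  schedule that attains it, and its uniqueness. Series composition is
  handled by the additivity of the integral, and parallel composition
  by one application of the concavity of $x\mapsto x^\alpha$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A parallel computation is commonly represented by a graph whose nodes
are tasks and whose edges are dependencies. For the multifrontal
factorization of a sparse matrix this graph is a tree, and its tasks
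can themselves be run in parallel. A scheduler must then decide, at
each instant, how to divide the processors among the tasks that are
ready. Tasks whose share may change during their execution are called
\emph{malleable}.

In this paper, a task that holds $p$ processors progresses at speed
$p^\alpha$, where $p$ need not be an integer and $0<\alpha<1$ is the
same for all tasks. Prasanna and Musicus~\cite{PM1,PM2} minimized the
makespan of series-parallel graphs in this model by means of optimal
control theory. They found that the graph behaves as a single
\emph{equivalent task}, and that its optimal schedule is unique and
easy to compute.

The simplest earlier proof of this theorem that we know of is due to
Guermouche, Marchal, Simon and Vivien~\cite{GMSV}. They start from an
optimal schedule and determine its shape in four lemmas. No processor
is idle. Shares are constant as long as the platform does not change
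and no task completes. Two parallel tasks divide the platform in a
fixed ratio, even when its size changes. Finally, two such tasks are
equivalent to one. The second and third lemmas each need an exchange
argument, and an induction on the graph concludes.

Several related results are known. For arbitrary precedence
constraints and a constant number of processors, Makarychev and
Panigrahi~\cite{MP} obtain a $(1+\varepsilon)$-approximation by
rounding a linear program. Their analysis uses H\"older's inequality,
and they do not address the closed form or uniqueness. Berg et
al.~\cite{BVH} treat independent tasks on a constant number of
processors. The recursion that defines the equivalent task also
appears in energy minimization, in the work of Aupy et
al.~\cite{ABDR}.

Our contribution is a simpler proof of the whole theorem:
\begin{itemize}
\item In Sect.~\ref{sec:model}, we measure a time-varying supply $q$
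  of processors by one number, its \emph{capacity}
  $\int q(t)^\alpha\,dt$.
\item In Sect.~\ref{sec:shared}, we show by one induction that a
  series-parallel graph needs a capacity at least equal to the length
  of its equivalent task, and that exactly this capacity leaves
  exactly one schedule. The theorem follows at once. No exchange
  argument is needed, the steps of the platform play no role in the
  induction, and the existence of an optimal schedule is proved rather
  than assumed.
\end{itemize}
The equivalent task and the optimal schedule are those of Prasanna and
Musicus. The plan of an induction over the graph, carried out for all
processor profiles at once, is taken from~\cite{GMSV}. Our computation
for parallel composition is a classical proof of Minkowski's
inequality for exponents less than one~\cite[Chap.~VI]{HLP}. What we
add is the observation that this inequality and its equality case
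replace all four lemmas. No result of the works above is used in the
proof.

\section{Model and Notations}
\label{sec:model}

We use the model of~\cite{GMSV} and fix $0<\alpha<1$. The tasks
$T_1,\dots,T_n$ have lengths $L_1,\dots,L_n>0$. They form a
\emph{series-parallel graph} (SP graph) $G$, which is a single task or
is built from two disjoint SP graphs $G_1$ and $G_2$ in one of two
ways. The parallel composition $\para{G_1}{G_2}$ adds no precedence
constraint. The series composition $\seri{G_1}{G_2}$ makes every task
of $G_1$ precede every task of $G_2$. An in-tree with root $T$ and
subtrees $S_1,\dots,S_d$ is the SP graph
$\seri{(S_1\parallel\dots\parallel S_d)}{T}$. We take $G$ to be given
by such an expression, which can be recovered from the graph in linear
time~\cite{VTL}.

The number of processors available at time $t\geq0$ is $p(t)$. This
\emph{processor profile} is a nonnegative step function. We call
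\emph{budget} any bounded measurable function
$q:[0,\infty)\to[0,\infty)$ that vanishes from some time on. Its
\emph{capacity}
\[
  W(q)=\int_0^\infty q(t)^\alpha\,dt
\]
is the work that one task would perform if it received all of $q$.
Note that $W(cq)=c^\alpha W(q)$ for every constant $c>0$. Equalities
and inequalities between functions are understood almost everywhere.
Any uniqueness statement needs this convention, since changing a share
at one instant has no effect.

Let $q$ be a budget or the profile $p$. A \emph{schedule of $G$ under
$q$} gives each task $T_i$ a budget $p_i$, its share, so that:
\begin{itemize}
\item the shares fit in the supply: $\sum_i p_i\leq q$;
\item each task is carried out: $W(p_i)=L_i$;
\item if $T_i$ precedes $T_j$, then $p_j$ vanishes before the
  completion time $C_i$ of $T_i$, which is the smallest time after
  which $p_i$ vanishes.
\end{itemize}
The \emph{makespan} is $\max_i C_i$. We seek a schedule under $p$ of
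minimum makespan. Shares are piecewise continuous in~\cite{GMSV}. The
optimal shares found below are step functions that meet the
constraints at every instant, so our result also holds in that smaller
class.

As in~\cite{GMSV}, we set aside questions of numerical precision. In
running times, an evaluation of $x^\alpha$ or $x^{1/\alpha}$ counts as
one operation, like an arithmetic operation or a comparison.

\section{Optimal Schedule for Shared-Memory Platforms}
\label{sec:shared}

A schedule of a composition amounts to dividing the budget between the
two parts and scheduling each part on its own. We show that when the
capacity is just sufficient, only one division leaves enough to both
parts. We first recall the length of the equivalent task, then prove
this fact in a lemma, and finally deduce the theorem.

\begin{definition}[\cite{PM1,PM2,GMSV}]
  \label{def:length}
  The length $\LG{G}$ of an SP graph $G$ is given by
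  \[
    \LG{T_i}=L_i,\qquad
    \LG{\seri{G_1}{G_2}}=\LG{G_1}+\LG{G_2},\qquad
    \LG{\para{G_1}{G_2}}=
    \bigl(\LG{G_1}^{1/\alpha}+\LG{G_2}^{1/\alpha}\bigr)^\alpha .
  \]
  The equivalent task $T_G$ is a single task of length $\LG{G}$.
\end{definition}

\begin{lemma}
  \label{lem:capacity}
  Let $G$ be an SP graph and let $q$ be a budget.
  \begin{enumerate}
  \item[(a)] If $G$ has a schedule under $q$, then $W(q)\geq\LG{G}$.
  \item[(b)] If $W(q)=\LG{G}$, then $G$ has exactly one schedule
    under $q$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  We use induction on $G$. For a single task, a schedule is a budget
  $p_1\leq q$ with $W(p_1)=\LG{G}$. This gives (a), and if
  $W(q)=\LG{G}$ then $p_1=q$ is the one and only choice.

  Let now $G$ be a composition of $G_1$ and $G_2$. A \emph{split} is a
  pair of budgets with $q_1+q_2=q$, where in the series case we also
  require $q_1=q\,\ind{[0,\theta)}$ for some time $\theta$. For any
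  split, schedules of $G_1$ under $q_1$ and of $G_2$ under $q_2$
  together form a schedule of $G$ under $q$. Every schedule of $G$
  arises in this way: take for $\theta$ the time at which $G_1$
  completes in the series case, and for $q_1$ the sum of the shares of
  the tasks of $G_1$ in the parallel case. By (a) for $G_1$ and $G_2$,
  this split satisfies
  \begin{equation}
    \label{eq:enough}
    W(q_1)\geq\LG{G_1}\qquad\text{and}\qquad W(q_2)\geq\LG{G_2}.
  \end{equation}
  It therefore suffices to show that \eqref{eq:enough} implies
  $W(q)\geq\LG{G}$, and that when $W(q)=\LG{G}$ exactly one split
  satisfies \eqref{eq:enough}, and does so with two equalities. The
  first claim gives (a). The second, with (b) for $G_1$ and $G_2$,
  gives (b).
  \begin{itemize}
  \item \emph{Series composition.} Here $W(q)=W(q_1)+W(q_2)$, so
    \eqref{eq:enough} implies $W(q)\geq\LG{G}$. If $W(q)=\LG{G}$, then
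    \eqref{eq:enough} holds if and only if
    $\int_0^\theta q(t)^\alpha\,dt=\LG{G_1}$, and it then holds with
    equalities. Such a $\theta$ exists by continuity. Between two such
    times $q$ vanishes, so they define the same split.

  \item \emph{Parallel composition.} Let
    $\pi_k=(\LG{G_k}/\LG{G})^{1/\alpha}$ for $k=1,2$. Then
    $\pi_1+\pi_2=1$, and \eqref{eq:enough} reads
    $W(q_k/\pi_k)\geq\LG{G}$ for $k=1,2$. At each instant, $q$ is the
    average of $q_1/\pi_1$ and $q_2/\pi_2$ with weights $\pi_1$ and
    $\pi_2$. As $x\mapsto x^\alpha$ is concave, \eqref{eq:enough}
    implies
    \[
      W(q)\;\geq\;\pi_1\,W(q_1/\pi_1)+\pi_2\,W(q_2/\pi_2)
      \;\geq\;\LG{G}.
    \]
    If $W(q)=\LG{G}$, the first inequality is tight, and strict
    concavity forces $q_1/\pi_1=q_2/\pi_2$, that is, $q_k=\pi_kq$.
    Conversely, this split gives
    $W(q_k)=\pi_k^\alpha\LG{G}=\LG{G_k}$.\qed
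  \end{itemize}
\end{proof}

We can now prove the theorem of Prasanna and Musicus, in the form given
in~\cite[Sect.~4]{GMSV}. Let $F(t)=\int_0^t p(x)^\alpha\,dx$.

\begin{theorem}
  \label{th:main}
  Let $0<\alpha<1$, let $G$ be an SP graph of $n$ tasks, and let $p$
  be a step function. If $F$ never reaches $\LG{G}$, then neither $G$
  nor $T_G$ has a schedule under $p$. Otherwise, $G$ and $T_G$ have
  the same optimal makespan
  \[
    M=\min\{t \mid F(t)=\LG{G}\},
  \]
  and $G$ has a unique optimal schedule. If $p$ has $m$ steps, this
  schedule can be computed in $O(nm)$ operations.
\end{theorem}

\begin{proof}
  The schedules under $p$ of makespan at most $\tau$ are the schedules
  under the budget $p\,\ind{[0,\tau)}$, whose capacity is $F(\tau)$.
  By Lemma~\ref{lem:capacity}, there is none if $F(\tau)<\LG{G}$, and
  there is exactly one if $\tau=M$. The same holds for $T_G$, which
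  has the same length. This proves everything except the running time.

  To compute the schedule, we evaluate Definition~\ref{def:length}
  bottom-up and then apply the splits of the lemma top-down. Each
  subgraph $H$ in the expression of $G$ receives a budget
  $r\,p\,\ind{[a,b)}$ of capacity $\LG{H}$, stored as a triple
  $(r,a,b)$. The graph $G$ receives $(1,0,M)$.
  \begin{itemize}
  \item If $H=\para{H_1}{H_2}$, then $H_k$ receives $(\pi_kr,a,b)$,
    where $\pi_k=(\LG{H_k}/\LG{H})^{1/\alpha}$.
  \item If $H=\seri{H_1}{H_2}$, then $H_1$ receives $(r,a,\theta)$ and
    $H_2$ receives $(r,\theta,b)$, where $\theta$ is the first time at
    which $F(\theta)=F(a)+\LG{H_1}/r^\alpha$.
  \item If $H$ is a task, its share is its whole budget.
  \end{itemize}
  There are $2n-1$ subgraphs. Since $F$ is piecewise linear with $m$
  pieces, each triple costs $O(m)$ operations.\qed
\end{proof}

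The structural properties established in~\cite{GMSV} can be read from
these triples. Every subgraph uses its whole budget, so no processor
is idle before time $M$. Each task holds a constant fraction $r$ of
the platform while it runs. The two parts of a parallel composition
have proportional budgets and thus finish together. The two parts of a
series composition hold the same fraction, which is the flow
conservation property.

\section{Conclusion}

We have given a short proof of the theorem of Prasanna and Musicus for
series-parallel graphs of malleable tasks with a common speedup
$p^\alpha$, $0<\alpha<1$. It compares one number, the capacity of a
budget, with the length of the graph, and it obtains the optimal
schedule and its uniqueness from the case of equality.

The proof also shows where two of the hypotheses are used. That $p$ is
a step function matters only for computing the schedule: the makespan
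formula and uniqueness hold, with the same proof, for every
nonnegative measurable profile that is bounded on bounded intervals.
That $\alpha<1$ matters only for uniqueness, through strict concavity.
For $\alpha=1$ the same schedule is still optimal, but two independent
tasks can equally well be run one after the other.

\end{document}
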